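# How Many Wait Time Signals Does a Restaurant Need? Tight Bounds for Non-Crossing Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compton and Wang showed that a restaurant which reports its wait time with only $k$ public signals loses at most a $1/k$ fraction of its potential customers. We determine how far this can be improved. Suppose that the customers' utilities are non-crossing and span a space of dimension at most $d+1$, as they do when the customers care about $d$ statistics of the wait. Suppose also that no utility exceeds, in absolute value, $R$ times the surplus that the least patient customer gets from truthful reports. For $R\ge e^7$, the worst-case loss is
$$\frac1k\min\Big\{1,\frac{\ln R}{k}\Big\}^{1/(2^d-1)}$$
up to factors depending only on $d$. For fixed $R$, the number of signals needed for loss $\varepsilon$ therefore has order $\varepsilon^{-1/2},\varepsilon^{-3/4},\varepsilon^{-7/8},\dots$ for $d=1,2,3,\dots$. The lower bound is an explicit population. The upper bound rests on a packing inequality for monotone sets along a path.

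## 1. Introduction

An app that displays wait times has room for only a few different messages. What does this cost the restaurant? Compton and Wang [6] study the question for *non-crossing* customers, whose utilities are ordered in the same way at every wait time. Their Lemma 6.2 merges signals that attract similar crowds, and shows that $1/\varepsilon$ signals bring the expected fraction who come to within $\varepsilon$ of the optimum. This lemma drives their learning guarantee.

We find the best possible form of this bound in terms of two parameters. The *rank* is the dimension spanned by the utilities. The *range* compares the largest utility with the surplus of the least patient customer. For fixed rank $d+1$ and fixed range, the right number of signals is $\varepsilon^{-(1-2^{-d})}$. So the exponent can be improved at every fixed rank, but each additional statistic halves the improvement.

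### 1.1. An Illustrative Example.

Let the wait be 10, 20 or 30 minutes with equal probability. Three customers come if the expected wait is at most 10, 20 and 30 minutes respectively. Truthful reports attract two customers on average. If we save a signal by merging two neighbouring reports, the average falls to $5/3$. If we instead fold the outer two reports into the middle one, its expected wait is still 20 minutes and nothing is lost.

Our upper bound repeats this three-signal move. The difficulty is to find three signals for which it is cheap. When customers care about several statistics, two posteriors can attract almost the same crowd for very different reasons. Our lower bound arranges for this to happen as often as possible.

## 2. Related Work

The model of persuasion is due to Kamenica and Gentzkow [11]. Non-crossing customers act together like one receiver with ordered actions, the setting of Kolotilin, Corrao and Wolitzky [14]. The dual program in Section 6 is the standard one from [13, 14]. Persuasion with several moments is treated by Dworczak and Kolotilin [9].

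Several papers limit the number of signals. Dughmi, Kempe and Qiang [8] do so for bilateral trade, and Gradwohl, Hahn, Hoefer and Smorodinsky [10] give approximation algorithms. Aybas and Turkel [3] prove that, in any persuasion problem with nonnegative payoffs, giving up one of $k$ signals costs at most a $2/k$ fraction of the value. They merge a pair of signals, and our one-at-a-time deletion follows that pattern with triples. Lyu, Suen and Zhang [15] characterize optimal $k$-signal schemes when only the posterior mean matters. Bacchiocchi, Cesari and Colomboni [4] compare interval schemes with general schemes that have the same number of signals.

A loss of order $k^{-2}$ is familiar from one-dimensional quantization, and the corresponding rate in $d$ dimensions is $k^{-2/d}$. See Dudley [7] for convex approximation, and Bergemann, Yeh and Zhang [5] for finite menus. Once $d\ge2$, this rate is no better than the $1/k$ of [6], which is the best earlier bound I know for non-crossing customers. Our main contribution is the exact exponent for $d\ge 2$, which is strictly better than both.

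Section 5 uses Minty's correspondence between monotone sets and nonexpansive maps [16, 1], together with Kirszbraun's theorem [12]. The idea of giving each point a cell that is large in either primal or dual coordinates comes from polytope approximation [2]. I have not found the resulting inequality along paths in the literature.

## 3. Our Model

The wait time has a prior $G$ on a finite set $T\subset\mathbb R^+$. There are $N$ customers, with utilities
$$u_1(t)\ge u_2(t)\ge\dots\ge u_N(t)\qquad\text{for all }t\in T.$$
The restaurant commits to a public, possibly randomized, signalling scheme. Customer $i$ comes if the posterior expectation of $u_i$ is nonnegative. The restaurant's payoff is the expected fraction who come. We write $\mathrm{OPT}$ for the best payoff, and $\mathrm{OPT}_k$ for the best payoff with at most $k$ signals.

The **rank** of an instance is the dimension of the span of $u_1,\dots,u_N$. If each utility is an affine function of statistics $\phi_1(t),\dots,\phi_d(t)$, then the rank is at most $d+1$. Linear utilities correspond to $d=1$.

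The **range** is
$$\frac{\max_{i,t}|u_i(t)|}{E_{t\sim G}[\max\{u_N(t),0\}]},$$
which we take to be infinite if the denominator is zero.

Let $\mathrm{Loss}(k,d,R)$ be the supremum of $\mathrm{OPT}-\mathrm{OPT}_k$ over instances of rank at most $d+1$ and range at most $R$. There is no restriction on $N$ or $|T|$. Throughout,
$$L=\ln R,\qquad \theta=1-2^{-d}.$$

**Theorem 3.1.** *For each $d\ge1$ there are constants $c_d>0$ and $C_d\le(2d)^{O(d)}$ such that, for all $k\ge1$ and $R\ge e^7$,*
$$\frac{c_d}{k}\min\Big\{1,\frac Lk\Big\}^{1/(2^d-1)}\le \mathrm{Loss}(k,d,R)\le \frac{C_d}{k}\min\Big\{1,\frac Lk\Big\}^{1/(2^d-1)}.$$
*The lower bound holds with utilities that strictly decrease in the wait time, and with linear utilities when $d=1$.*

Equivalently, the worst-case number of signals needed for loss $\varepsilon<1$ is
$$\Theta_d\Big(\varepsilon^{-1}\min\{1,\varepsilon\ln R\}^{2^{-d}}\Big).$$

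Section 4 proves the lower bound and Sections 5–7 prove the upper bound. We write $a\lesssim b$ for $a\le(2d)^{O(d)}b$.

## 4. Populations That Need Many Signals

We place the wait times on a grid in which each side is about the square of the previous side. This growth is what makes the utilities non-crossing.

Fix positive integers $n$ and $M$. Set $n_1=n$, $n_{s+1}=16n_s^2$, and
$$\mathcal B=\prod_{s<d}\{0,\dots,n_s-1\}\times\{0,\dots,Mn_d-1\}.$$
Define the linear forms $\ell_d(x)=x_d/n_d$ and $\ell_s(x)=x_d/n_d+x_s/n_s$ for $s<d$. Put
$$W=\sum_{s=1}^d n_s^2,\qquad F(x)=\sum_{s=1}^d n_s^2e^{\ell_s(x)},\qquad h(x)=\sum_{s=1}^d n_s^2\ell_s(x),\qquad \Delta=F-W-h.$$
Order $\mathbb Z^d$ lexicographically by $\prec$, with coordinate $d$ the most significant. The *strip* is the set of $x\in\mathbb Z^d$ with $|x_s|<n_s$ for all $s<d$.

**Lemma 4.1.** *On the strip, $F$ and $h$ are strictly increasing, and $\Delta(x)\ge1/3$ for $x\ne0$.*

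*Proof.* We use $\sum_{s'<s}n_{s'}^2\le n_s/8$. Let $x\prec x'$, and let $s$ be the most significant coordinate in which they differ.

We have $h(x)=(W/n_d)x_d+\sum_{s'<d}n_{s'}x_{s'}$. Coordinate $s$ raises $h$ by at least $n_s$, and the less significant coordinates lower it by at most $n_s/4$.

Next, write
$$F(x)=e^{x_d/n_d}\Big(n_d^2+\sum_{s'<d}n_{s'}^2e^{x_{s'}/n_{s'}}\Big).$$
If $s<d$, then coordinate $s$ raises the bracket by at least $n_s/e$. The less significant coordinates lower it by at most $en_s/8$, which is smaller. If $s=d$, then the first factor grows by a ratio of at least $1+1/n_d$, while the bracket stays in $[n_d^2,\,n_d^2+en_d/8]$. In both cases $F$ increases.

Finally, $\Delta(x)=\sum_s n_s^2\,\omega(\ell_s(x))$, where $\omega(y)=e^y-1-y\ge0$. If $x\neq0$, then $|\ell_s(x)|\ge1/n_s$ for some $s$. For this $s$ we have $\omega(\ell_s(x))\ge1/(3n_s^2)$. □

**Lemma 4.2.** *There is an instance of rank at most $d+1$ and range at most $e^{M+6}$, with strictly decreasing utilities, such that*
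$$\mathrm{OPT}-\mathrm{OPT}_k\ge\frac1{120Mn_d^2}\qquad\text{whenever }2k\le|\mathcal B|.$$
*For $d=1$ the utilities are linear.*

*Proof.* Let $\xi=(0,\dots,0,n_d)$, so that $\ell_s(\xi)=1$ for every $s$. Put $\alpha^*=-3\xi$ and $\beta^\pm=\alpha^*\pm\xi$.

*The instance.* The states are $\mathcal B\cup\{\beta^-,\beta^+\}$, and state $\beta$ has wait time $F(\beta)$. The prior spreads mass $1/2$ uniformly over $\mathcal B$. It gives mass $\frac{e}{2(e+1)}$ to $\beta^-$ and $\frac1{2(e+1)}$ to $\beta^+$.

The customer types are $\mathcal B\cup\{\alpha^*\}$, with utilities
$$u_\alpha(\beta)=W-F(\beta-\alpha).$$
Every difference $\beta-\alpha$ lies in the strip. By Lemma 4.1, $u_\alpha(\beta)$ strictly decreases in the wait time and strictly increases in $\alpha$. Hence the utilities are non-crossing, and $\alpha^*$ is the least patient type. They lie in the span of $1,e^{\ell_1(\beta)},\dots,e^{\ell_d(\beta)}$. For $d=1$ they are affine in the wait time $F(\beta)$.

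Since $|u_\alpha|\le We^{M+4}$ and $E\max\{u_{\alpha^*},0\}\ge\frac{e-1}{2(e+1)}W>e^{-2}W$, the range is at most $e^{M+6}$.

Put $Z=(M+4)W$ and $v(x)=((M+1)W-h(x))/Z$. On the types, $v$ is rational and strictly decreasing, with $v(\alpha^*)=1$. Every type precedes $M\xi$, so $v>W/Z$ on the types. Choose the numbers of customers so that the fraction with type $\succeq\alpha$ is exactly $v(\alpha)$.

*Prices.* For each type define
$$p_\alpha(\beta)=v(\alpha)+\frac{u_\alpha(\beta)}Z=v(\beta)-\frac{\Delta(\beta-\alpha)}Z,$$
and let $p_\varnothing=0$. Set $q(\beta)=v(\beta)$ on $\mathcal B$, and $q(\beta^\pm)=p_{\alpha^*}(\beta^\pm)$. By Lemma 4.1 and $v>W/Z$,
$$p_\alpha(\beta)\le q(\beta)-\frac1{3Z}\qquad\text{for }\beta\in\mathcal B\text{ and }\alpha\ne\beta,\tag{4.1}$$
including $\alpha=\varnothing$.

We also have $p_\alpha\le q$ at $\beta^\pm$. Indeed, $\Delta(\pm\xi)<W$. For $\alpha\in\mathcal B$, all the values $\ell_s(\beta^\pm-\alpha)$ are at most $-2$, so $\Delta(\beta^\pm-\alpha)\ge W$. Lastly, $q(\beta^\pm)=1+W(1-e^{\pm1})/Z>0$. Thus $p_\alpha\le q$ everywhere.

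*Payoffs.* Consider the scheme that reveals the states of $\mathcal B$ and pools $\beta^-$ with $\beta^+$. On the pool, $u_{\alpha^*}$ has mean zero, so everybody comes and $q$ has mean one. At a revealed state $\beta$, the fraction who come is $v(\beta)$. Hence $\mathrm{OPT}\ge Eq$.

Now take any scheme with $k$ signals. Label each signal with the least patient type $\alpha$ that comes, or with $\varnothing$ if nobody does. The payoff of a signal is at most the posterior mean of $p_\alpha$. At least half of the points of $\mathcal B$ are not labels, and these states have total probability at least $1/4$. By (4.1), the payoff of the scheme is at most $Eq-1/(12Z)$. Finally, $Z\le10Mn_d^2$. □

*Proof of the lower bound in Theorem 3.1.* Take
$$M=\min\{k,\lfloor L\rfloor-6\},\qquad n=\big\lceil(2k/M)^{1/(2^d-1)}\big\rceil.$$
Then the range is at most $R$, and $M\ge\min\{k,L\}/8$. Since $16n_s=(16n)^{2^{s-1}}$, we have $|\mathcal B|\ge Mn^{2^d-1}\ge2k$ and $n_d^2=O_d((k/M)^{1/\theta})$. Lemma 4.2 gives a loss of $\Omega_d\big(k^{-1}(M/k)^{1/(2^d-1)}\big)$. □

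## 5. Counting Separated Points Along a Path

We now develop the geometry needed to show that no population is worse. For $P=(g,z)\in\mathbb R^d\times\mathbb R^d$, put $Q(P)=\langle g,z\rangle$. In this section $\|\cdot\|$ is the sup norm.

**Lemma 5.1.** *Let $X\ge1$, and let $P_i=(g_i,z_i)$ for $1\le i\le r$ satisfy*
$$\|z_i\|\le1,\qquad \sum_{i<r}\|g_{i+1}-g_i\|\le X,\qquad Q(P_i-P_l)\ge1\quad(i\ne l).$$
*Then $r\lesssim X^\theta$.*

*Proof.* Let $B_0=0$, $B_{j+1}=B_j+2(d+1)(d+B_j)$, and $B=B_{d+1}\lesssim1$. After multiplying $X$ and every $g_i$ by $3B$, we may assume that $Q(P_i-P_l)\ge3B$ for $i\neq l$. Define scales $w_1=X^{2^{-d}}$ and $w_{j+1}=w_j^2$. Then
$$w_1\cdots w_j=w_{j+1}/w_1,\qquad w_{d+1}=X.\tag{5.1}$$
For $J\subseteq[d]$, let $\pi_J(g,z)=(z_J,g_{J^c})\in\mathbb R^d$. We will give each point a cell with a large projection under some $\pi_J$, and then compare volumes.

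*Step 1: a monotone extension.* Put $a_i=g_i+z_i$ and $b_i=g_i-z_i$. In the Euclidean norm,
$$|a_i-a_l|^2-|b_i-b_l|^2=4Q(P_i-P_l)>0.$$
So $a_i\mapsto b_i$ has Lipschitz constant less than one. Kirszbraun's theorem says that a Lipschitz map from a subset of Euclidean space to Euclidean space extends to the whole space with the same constant. Let $b(\cdot)$ be such an extension, and set
$$\mathcal M=\Big\{\Big(\frac{a+b(a)}2,\frac{a-b(a)}2\Big):a\in\mathbb R^d\Big\}.$$
This set contains every $P_i$, and $Q(P-P')\ge0$ for all $P,P'\in\mathcal M$. Each $\pi_J$ maps $\mathcal M$ onto $\mathbb R^d$. To see this, note that as a function of $a$, the map $2\pi_J$ is the identity plus a strict contraction, and apply Banach's fixed point theorem.

For finitely supported probability measures $\rho,\rho'$ on $\mathcal M$, define $[\rho,\rho']=E\,Q(P-P')$, where $P\sim\rho$ and $P'\sim\rho'$ are independent. This quantity is nonnegative and bilinear. Writing $\bar\rho$ for the mean of $\rho$, we have
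$$[\rho,\rho']=Q(\bar\rho-\bar\rho')+\tfrac12[\rho,\rho]+\tfrac12[\rho',\rho'].\tag{5.2}$$

*Step 2: cells.* Fix $i$. We construct a set $J$, of size $j$ say, and a cell $\mathcal C_i\subseteq\mathcal M$ with three properties.

- (a) Every $P\in\mathcal C_i$ has $Q(P-P_i)\le B$.
- (b) Every $(g,z)\in\mathcal C_i$ has $\|z-z_i\|\le d+1$ and $\|(g-g_i)_{J^c}\|\le(d+1)w_{j+1}$.
- (c) The set $\pi_J(\mathcal C_i)$ is compact, with volume $\gtrsim w_{j+1}^{d-j}/(w_1\cdots w_j)$.

The construction runs in stages. At stage $j$ we have a set $J$ of size $j$ and measures $\rho_0,\dots,\rho_j$, where $\rho_0$ is the point mass at $P_i$. They satisfy the following conditions.

- (i) $[\rho_a,\rho_b]\le B_j$ for all $0\le a,b\le j$.
- (ii) Each mean $(g,z)$ has $\|z-z_i\|\le j$ and $\|(g-g_i)_{J^c}\|\le jw_{j+1}$.
- (iii) The $z_J$-parts of the means span a simplex of $j$-dimensional volume $1/(j!\,w_1\cdots w_j)$.

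These hold at stage $0$ with $J=\varnothing$, where a point has $0$-dimensional volume one.

At stage $j$, consider any mixture $\rho$ of $\rho_0,\dots,\rho_j$ whose weights are all at least $1/(2j+2)$. Write its mean as $(\bar g,\bar z)$. Consider also any $y\in[-w_{j+1},w_{j+1}]^{J^c}$. By Step 1 we can choose $P=(g,z)\in\mathcal M$ with
$$z_J=\bar z_J,\qquad g_{J^c}=\bar g_{J^c}+y.$$
Let $\tau=w_{j+1}\|z-\bar z\|$. Then $Q(P-\bar\rho)=\langle y,(z-\bar z)_{J^c}\rangle\le d\tau$. Identify $P$ with its point mass. From (5.2), and then from nonnegativity and the lower bound on the weights, we get
$$[P,\rho]\le d\tau+B_j,\qquad [P,\rho_a]\le2(d+1)(d\tau+B_j)\quad(0\le a\le j).\tag{5.3}$$

Suppose first that $\tau\le1$ for every choice of $\rho$ and $y$. We stop, and let $\mathcal C_i$ be the set of chosen points $P$. Property (a) is (5.3) with $a=0$, and (b) follows from (ii). For (c), the point $\bar z_J$ ranges over a half-size copy of the simplex in (iii). Above each such point, $\pi_J(\mathcal C_i)$ consists of a cube of side $2w_{j+1}$ whose centre depends affinely on $\bar z_J$. This gives the required volume.

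Suppose instead that some choice has $\tau>1$. Pick a coordinate $s$ with $|z_s-\bar z_s|=\|z-\bar z\|$. Necessarily $s\notin J$. Add $s$ to $J$, and define the mixture
$$\rho_{j+1}=(1-1/\tau)\rho+(1/\tau)P.$$
By (5.3), $[\rho_{j+1},\rho_a]\le B_{j+1}$ for $a\le j$, and
$$[\rho_{j+1},\rho_{j+1}]\le B_j+\frac2\tau(d\tau+B_j)\le B_{j+1}.$$
This proves (i). The new mean is $\bar\rho+(P-\bar\rho)/\tau$, which gives (ii). Its $z$-part differs from $\bar z$ by zero on the old set $J$, and by exactly $\pm1/w_{j+1}$ in coordinate $s$. So the determinant of the simplex is multiplied in absolute value by $1/w_{j+1}$, which proves (iii).

At stage $d$ we always have $\tau=0$, so the construction stops.

*Step 3: counting.* Let $i\ne l$, $P\in\mathcal C_i$ and $P'\in\mathcal C_l$. Let $\rho$ be the equal mixture of $P_i$ and $P$, and let $\rho'$ be the equal mixture of $P_l$ and $P'$. Then $[\rho,\rho']\ge3B/4$, while $[\rho,\rho]$ and $[\rho',\rho']$ are at most $B/2$. By (5.2), $Q(\bar\rho-\bar\rho')>0$. Since $Q$ vanishes on the kernel of $\pi_J$, the sets
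$$\pi_J\big(\tfrac12(P_i+\mathcal C_i)\big)$$
are pairwise disjoint for each fixed $J$.

Now consider the indices whose construction stopped with a given set $J$ of size $j$. The path through $g_1,\dots,g_r$ is covered by at most $2X/w_{j+1}$ cubes of radius $w_{j+1}$. By (b), the disjoint sets belonging to these indices lie in a region of volume $\lesssim Xw_{j+1}^{d-j-1}$. By (c) and (5.1), the number of these indices is
$$\lesssim\frac{X\,w_1\cdots w_j}{w_{j+1}}=\frac X{w_1}=X^\theta.$$
Summing over the $2^d$ sets $J$ completes the proof. □

We will use the lemma in the following matrix form. The zero diagonal saves one dimension.

**Lemma 5.2.** *Let $X\ge1$. Let $A$ be an $r\times r$ matrix of rank at most $d+1$ with zero diagonal, monotone columns, and entries in $[-X,X]$. If $A_{ij}+A_{ji}\le-1$ for all $i\ne j$, then $r\lesssim X^\theta$.*

*Proof.* Choose columns that form a basis of maximum volume for the column space. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Padding with zeros if necessary, we obtain
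$$A_{ij}=\langle g_i,z_j\rangle,\qquad g_i\in[-X,X]^{d+1},\quad z_j\in[-1,1]^{d+1},$$
where each coordinate of $g_i$ is monotone in $i$.

At most one index has $\|g_i\|<1/(2d+2)$, since two such indices would give $|A_{ij}+A_{ji}|<1$. Sort the others into classes according to a coordinate $s$ attaining $\|g_i\|$, the sign of that coordinate, and the number $Y\in\{X,X/2,X/4,\dots\}$ with $Y/2<\|g_i\|\le Y$.

Within a class, $c_i=Y/\|g_i\|$ is monotone and lies in $[1,2)$. Put $g_i'=2c_ig_i$ and $z_i'=c_iz_i/2$. Then $\|z_i'\|\le1$, and for $i\ne j$,
$$\langle g_i'-g_j',z_i'-z_j'\rangle=-c_ic_j(A_{ij}+A_{ji})\ge1.$$
Coordinate $s$ of $g_i'$ is constant on the class. We may therefore delete it from both $g_i'$ and $z_i'$ without changing these inner products. Each remaining coordinate of $g_i'$ has total variation at most $10Y$. Lemma 5.1, with path length $10dY\ge1$, bounds the size of the class by $\lesssim Y^\theta$. The sum over $Y$ is geometric. □

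## 6. Structure of Optimal Schemes

Fix an instance of rank at most $d+1$ and range at most $R$. Scale all utilities by a common factor so that $\max|u_i(t)|=1$. Write $v_i=i/N$, and write $\mu(f)=\sum_t\mu(t)f(t)$ for a measure $\mu$ on $T$.

For $S\subseteq[N]$, let $V(S)$ be the value of the following linear program in nonnegative measures $(\mu_i)_{i\in S}$:
$$\text{maximize }\sum_{i\in S}v_i\,\mu_i(1)\qquad\text{subject to}\qquad\sum_{i\in S}\mu_i\le G,\qquad\mu_i(u_i)\ge0\quad(i\in S).$$
Here signal $i$ invites the first $i$ customers, and one further signal takes the leftover mass. Thus $V(S)\le\mathrm{OPT}_{|S|+1}$. Merging signals that attract the same customers shows that $V([N])=\mathrm{OPT}$.

An optimal dual solution consists of a function $q\ge0$ and multipliers $\lambda_i\ge0$ such that
$$q\ge v_i+\lambda_iu_i\quad(i\in S),\qquad G(q)=V(S)\le1.$$
In particular $q\ge\lambda_i\max\{u_N,0\}$, and hence
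$$\lambda_i\le R.\tag{6.1}$$

Fix an optimal primal solution, and suppose that every $\mu_i$ is nonzero. Let $\nu_i=\mu_i/\mu_i(1)$ be the posterior of signal $i$. Complementary slackness gives $\lambda_i\nu_i(u_i)=0$ and $\nu_i(q)=v_i$. Therefore
$$D_{ij}:=v_j-v_i-\lambda_i\nu_j(u_i)\ge0\qquad(i,j\in S).\tag{6.2}$$
We think of $D_{ij}$ as the price of moving mass from signal $j$ to signal $i$. Call two signals *$\delta$-close* if $D_{ij}+D_{ji}<\delta$.

**Lemma 6.1.** *Let $0<\delta\le1/L$. Let $I\subseteq S$ be a set of signals with positive multipliers, no two of which are $\delta$-close. Then*
$$|I|\le CL(L\delta)^{-\theta},$$
*where $1\le C\le(2d)^{O(d)}$ depends only on $d$.*

*Proof.* We cut $I$ into $O(dL)$ blocks, on each of which Lemma 5.2 applies at the right scale. All indices below belong to $I$.

Positive multipliers give $\nu_i(u_i)=0$. By non-crossing and (6.2),
$$0\le\nu_j(u_i)\le(v_j-v_i)/\lambda_i\qquad(j\ge i).\tag{6.3}$$
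Let $\eta=e^{-3L}$. On the span of the utilities define the norms
$$\|f\|_i=\max\Big\{\eta\|f\|_\infty,\ \max_{j\ge i}e^{-Lv_j}|\nu_j(f)|\Big\},$$
and put
$$\sigma_i=\max\Big\{\eta,\ \max_{j\ge i}e^{-Lv_j}\nu_j(u_i)\Big\}.$$
Then $\|u_i\|_i\le\sigma_i$. The numbers $\sigma_i$ lie in $[\eta,1]$, and are nonincreasing by non-crossing. We also have
$$\lambda_i\sigma_i\le e^{-Lv_i}/L.\tag{6.4}$$
For the term $\eta$, this follows from (6.1). For the other terms, it follows from (6.3) and $xe^{-Lx}\le1/L$.

Let $K_i$ be the unit ball of $\|\cdot\|_i$. These balls increase with $i$, and they lie between the sup-norm unit ball and $1/\eta$ times that ball. So each of
$$Lv_i,\qquad\ln\sigma_i,\qquad\ln\operatorname{vol}K_i$$
is monotone in $i$ and has total variation $O(dL)$. Cut $I$ wherever one of their integer parts changes. This produces $O(dL)$ consecutive blocks, and each quantity varies by at most one on a block.

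Fix a block, with first element $a$. For $i$ in the block, we claim that
$$\|f\|_a\le e2^{d+1}\|f\|_i.\tag{6.5}$$
Indeed, let $f\in K_i$. The translates $\frac12K_a+\frac x2f$ with $x\in[-1,1]$ all lie in $K_i$. Spacing the values of $x$ by $2/\|f\|_a$ gives at least $\|f\|_a$ translates with disjoint interiors. Since $\operatorname{vol}K_i\le e\operatorname{vol}K_a$, the claim follows.

For $i,j$ in the block, (6.5) now gives
$$|\nu_j(u_i)|\le e^{Lv_j}\|u_i\|_a\le H:=e^22^{d+1}e^{Lv_a}\sigma_a.$$
By (6.4) we have $\lambda_iH\le e^32^{d+1}/L$. The hypothesis of the lemma reads
$$-\lambda_i\nu_j(u_i)-\lambda_j\nu_i(u_j)=D_{ij}+D_{ji}\ge\delta\qquad(i\ne j).$$
So at most one index in the block has $\lambda_iH<\delta/2$.

Sort the others into dyadic classes $\Lambda/2<\lambda_i\le\Lambda$, starting from the largest multiplier in the block. On one class, consider the matrix
$$A_{ij}=\frac{\Lambda^2}{\delta}\cdot\frac{\nu_j(u_i)}{\lambda_j}.$$
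It has rank at most $d+1$ and zero diagonal. Its columns are monotone because the utilities are non-crossing. Its entries are bounded in absolute value by $2\Lambda H/\delta$, which is at least one. For $i\ne j$,
$$A_{ij}+A_{ji}=-\frac{\Lambda^2}{\lambda_i\lambda_j}\cdot\frac{D_{ij}+D_{ji}}{\delta}\le-1.$$
By Lemma 5.2, the class has size $\lesssim(\Lambda H/\delta)^\theta$. Summing the geometric series, and using $\Lambda H\lesssim1/L$ and $L\delta\le1$, we find that the block has size $\lesssim(L\delta)^{-\theta}$. There are $O(dL)$ blocks. □

## 7. Removing Signals One at a Time

We can now carry out the move from Section 1.1. With $C$ as in Lemma 6.1, define
$$\delta_m=\frac1L\Big(\frac{9CL}m\Big)^{1/\theta}.$$

**Lemma 7.1.** *If $|S|=m\ge9CL$, then some $i\in S$ satisfies $V(S\setminus\{i\})\ge V(S)-4\delta_m/m$.*

*Proof.* Take optimal primal and dual solutions for $S$. If some $\mu_i$ is zero, we delete it at no cost. Otherwise (6.2) applies. It shows that $\lambda_i=0$ is possible only for $i=\min S$. So the set $I$ of signals with a positive multiplier and with mass at most $2/m$ has size at least $m/2-1\ge m/4$.

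The members of $I$ with no $\delta_m$-close predecessor in $I$ are pairwise not $\delta_m$-close. Since $\delta_m\le1/L$, Lemma 6.1 shows that there are at most $m/9$ of them. The same holds for the members with no $\delta_m$-close successor. As $2m/9<m/4$, there are $i<j<l$ in $I$ such that $j$ is $\delta_m$-close to both $i$ and $l$.

Non-crossing gives
$$\nu_i(u_j)\le\nu_i(u_i)=0=\nu_l(u_l)\le\nu_l(u_j).$$
We can therefore choose $x\in[0,\mu_i(1)]$ and $y\in[0,\mu_l(1)]$, at least one of them equal to its upper limit, such that
$$x\nu_i(u_j)+y\nu_l(u_j)=0.$$
Move the measure $x\nu_i$ from signal $i$ to signal $j$, and move $y\nu_l$ from signal $l$ to signal $j$. All constraints still hold, and one of $i,l$ is now unused. The objective falls by
$$x(v_i-v_j)+y(v_l-v_j)=xD_{ji}+yD_{jl}\le4\delta_m/m.\qquad\square$$

*Proof of the upper bound in Theorem 3.1.* Suppose that $k\ge9CL$. If $N<k$ there is no loss. Otherwise start from $S=[N]$, and apply Lemma 7.1 until $k-1$ indices remain. This gives
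$$\mathrm{OPT}-\mathrm{OPT}_k\le\sum_{m\ge k}\frac{4\delta_m}m\le8\delta_k\lesssim\frac1k\Big(\frac Lk\Big)^{1/(2^d-1)}.$$

For $k<9CL$, we use the rounding argument of [6, Lemma 6.2]. Divide $[0,1]$ into $k$ intervals of length $1/k$. Merge the signals of an optimal scheme whose attendance fractions fall in the same interval. A customer who came under all of the merged signals still comes, so the loss is at most $1/k$. This suffices, because in this case $\min\{1,L/k\}\ge1/(9C)$. □

The proof is also an algorithm. Repeatedly delete the index whose removal lowers $V$ the least, and return the better of the resulting scheme and the rounded one. This solves $O(N^2)$ linear programs and does not need to know $d$ or $R$.

## 8. Conclusion and Applications

For linear customers and bounded range, order $\varepsilon^{-1/2}$ signals suffice and can be necessary. If the customers also care about a second statistic, such as the chance of a very long wait, then order $\varepsilon^{-3/4}$ suffices, provided that they remain non-crossing and the range remains bounded. The original bound of $1/\varepsilon$ is tight, even for linear customers, when the range is allowed to be exponential in $1/\varepsilon$.

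At constant range, we can also locate the rank at which the original bound becomes tight up to logarithms.

**Corollary 8.1.** *Fix $R\ge e^7$.*

1. *For infinitely many $k$, there is a $d\le\log_2\log_2k$ with $\mathrm{Loss}(k,d,R)\ge1/(15k\log_2^4k)$.*
2. *For fixed $0<\gamma<1$, large $k$, and $d\le(1-\gamma)\log_2\log_2k$, we have $\mathrm{Loss}(k,d,R)\le k^{-1}\exp(-\Omega(\log^\gamma k))$.*

*Proof.* For the first part, apply Lemma 4.2 with $d\ge3$, $M=n=1$ and $k=|\mathcal B|/2$. Then $|\mathcal B|=16^{2^d-1-d}$ and $n_d^2=2k\cdot16^{d-1}$. The loss is therefore at least $1/(15k\cdot16^d)$. Moreover, $\log_2k=4(2^d-1-d)-1\ge2^d$.

For the second part, use Theorem 3.1. We have $(L/k)^{1/(2^d-1)}\le\exp(-\Omega(\log^\gamma k))$, which dominates the factor $C_d\le(2d)^{O(d)}$. □

For $d\ge2$, our lower bound uses specially chosen statistics of the wait time. A particular family of utilities, such as polynomials of degree $d$, may need fewer signals than the worst case. Determining the rate for such families remains open.
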